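# Limits of Nuisance Similarity for Estimation and Inference in Multi-task Partial Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When many small studies share a treatment effect, the bias from their nuisance functions can dominate the pooled sampling error. Bhattacharya, Chen and Liang (2025) reduce this bias by assuming that all but a fraction $\varepsilon$ of the nuisance functions lie within $\delta$ of a common function. We determine how much this assumption can give. We consider $K$ partial linear models with $n\ge2$ observations each, a common coefficient and a common error distribution. The nuisance functions are $s$-Hölder functions of $p\le4s$ covariates, with $s>1$ known. The covariate densities are unknown, task-specific, and bounded above and away from zero. We find the minimax rate for the coefficient for all $(n,K,\varepsilon,\delta)$, up to an arbitrarily small power of $nK$. To this precision, similarity helps only when $\delta<n^{-s/p}$, and any fixed fraction of nuisance outliers removes its benefit. For $p<4s$, we construct an honest confidence interval that adapts to unknown $(\varepsilon,\delta)$, and we show that its length is optimal to the same precision. The adaptation is partial. For honest inference, identical nuisance functions give the same rate as knowing the covariate densities, and they never restore a parametric length that is unavailable without them.

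## 1 Introduction

Multi-task learning is most attractive when each data source is small and the sources are numerous. In semiparametric problems this is also the setting in which nuisance functions cause the most trouble. Sampling errors average out across tasks, while the biases of task-wise estimators need not. The difficulty goes back to Neyman and Scott (1948).

Bhattacharya, Chen and Liang (2025), henceforth BCL, address it by late fusion. Following Duan and Wang (2023), they shrink task-wise estimates toward a common center, and they do so for the nuisance functions as well as the parameter of interest. Their guarantees rest on a *nuisance similarity* assumption: outside a fraction $\varepsilon$ of the tasks, the nuisance functions are within $\delta$ of a common function. They prove upper bounds, and the terms involving $\varepsilon$ and $\delta$ do not decrease with the number of tasks. This raises two questions. What is the best rate under nuisance similarity? And can a confidence interval exploit similarity while remaining valid when it fails?

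Related multi-task work does not answer these questions. Duan and Wang (2023) and Tian, Li and Avella Medina (2026) give lower bounds for similar finite-dimensional parameters, and Meng and Li (2026) study honest inference with heterogeneous transfer sources. Chen and Mukherjee (2026) fuse semiparametric targets but keep nuisance estimation local. Zhao, Cheng and Liu (2016) assume a nonparametric component that is exactly shared.

The closest technical work concerns a single task. Robins et al. (2008) and Shen et al. (2020) estimate a noise variance from close pairs of observations. For an unknown rough design and $s>1$, Aronow and Lopatto (2026a) show that the minimax exponent is $1/2$ when $p\le4s$ and $2(s+1)/(p+4)$ otherwise. Dobriban et al. (2026) independently obtain the upper bound for $p>4s$. We use the two-scale contrasts of these two papers and the lower-bound strategy of the first. We work with $p\le4s$, where a single task admits a root-$n$ estimator, so every slower rate below is caused by having many tasks.

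Honest intervals for a scalar functional often cannot adapt (Low, 1997). Confidence balls can adapt over a limited range (Robins and van der Vaart, 2006), including under rough designs (Aronow and Lopatto, 2026b). We find a limited range of adaptation for a scalar coefficient, with task similarity in place of smoothness.

**Summary of our contributions.** We assume a common coefficient and error distribution, $s$-Hölder nuisance functions with $s>1$, and covariate densities bounded above and away from zero. Write $N=nK$.

1. For $p\le4s$, we determine the minimax rate under nuisance similarity up to a factor $N^{\kappa}$, for every $\kappa>0$ (Theorem 3.1). The rate has four regimes in $\delta$, and outliers enter through $\varepsilon^{p/(p+4)}$. The result is sharp up to constants when $\varepsilon=0$ and $\delta\le n^{-s/p}N^{-\kappa}$.
2. For $p<4s$, we give one interval that is valid without any similarity and has optimal length, to the same precision, for all $(\varepsilon,\delta)$ simultaneously (Theorem 3.2).
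3. We obtain exact conditions for the rate $N^{-1/2}$ (Corollary 3.1). For $p<4s$, similarity can restore this rate for estimation, but not for honest intervals.

The results allow $n$ to stay bounded. Thus they cover, for this model, the case without consistent task-wise estimators that BCL leave open.

Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 General framework

For $k\le K$ and $i\le n$ we observe $(X_{k,i},T_{k,i},Y_{k,i})$, where $X_{k,i}\in[0,1]^p$ and
$$
Y_{k,i}=\theta T_{k,i}+f_k(X_{k,i})+e_{k,i},\qquad T_{k,i}=g_k(X_{k,i})+\xi_{k,i}. \tag{2.1}
$$
This is Example 2.1 of BCL with a common coefficient. The nuisance parameter is $\eta_k=(\mu_k,g_k)$, where $\mu_k=\theta g_k+f_k$. The smoothness $s$ and the bound $L$ in Assumption 3.1 below are known.

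Each of the three responses $W=T$, $Y+T$, $Y-T$ follows a regression model
$$
W_{k,i}=F_k(X_{k,i})+\text{noise},\qquad \operatorname{Var}(\text{noise})=v .
$$
The three variances satisfy $\theta=(v^+-v^-)/(4v^0)$, where $v^0$ belongs to $T$ and $v^\pm$ to $Y\pm T$. Given estimates of them, we set
$$
\hat\theta=\frac{\hat v^+-\hat v^-}{4\max(\hat v^0,1/L)}. \tag{2.2}
$$
It therefore suffices to estimate $v$ for one response. Let $\bar v$ be a known upper bound for all three variances.

### 2.2 Late fusion of contrasts

Call the numbers $1,1/2,1/4,\dots$ *dyadic*, and call a half-open dyadic cube of side $h$ an *$h$-cube*. Put $\ell=\lceil s\rceil-1$ and $d=\binom{p+\ell}{\ell}$. Fix disjoint $b$-cubes $B_1,\dots,B_d$ such that interpolation by polynomials of degree at most $\ell$ is uniquely solvable at every $y\in\bar B_1\times\dots\times\bar B_d$. Small cubes around any unisolvent set of interior points will do.

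Suppose first that $n\ge d+2$. Let $H$ be the smallest dyadic number that is at least $n^{-1/p}$, and call the $H$-cubes *cells*. For each task and cell, call the first two observations in the cell the *pair* $(x_1,x_2)$, and the next $d$ the *anchors* $y=(y_1,\dots,y_d)$. Let $P_yf$ be the polynomial that interpolates $f$ at $y$, and put $R_yf=f-P_yf$.

For dyadic $h\le h_0:=bH$, the task and cell produce a *contrast at scale $h$* if three conditions hold:

- the cell contains at least $d+2$ observations from the task;
- each anchor $y_i$ lies in the rescaled copy of $B_i$ in the cell;
- $x_1$ and $x_2$ lie in the same $h$-cube.

The contrast is the functional $f\mapsto R_yf(x_1)-R_yf(x_2)$, rescaled so that its vector of coefficients has unit length. The length before rescaling is bounded above and below. If $n<d+2$, we take $H=1$, use no anchors and put $P_y=0$.

Denote the contrasts at scale $h$ by $a_1,\dots,a_{J_h}$, and let $a_j$ come from task $k(j)$. We write $a_jW$ for the same linear combination of the observed responses. Define
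$$
m(h)=Kn^2h^p,\qquad \sigma(h)=m(h)^{-1/2}.
$$
Let $\mathcal S_w$ be the space of functions that are polynomials of degree at most $\ell$ on each $w$-cube. Let $w(h)$ be the largest dyadic number not exceeding $A_0\sigma(h)^{1/(2s)}$, where $A_0\geq 1$ is a large constant. We fit one common nuisance function to all the contrasts and use the residual variance
$$
\hat v_h=\frac{1}{J_h-\operatorname{rank}}\ \min_{f\in\mathcal S_{w(h)}}\sum_j(a_jW-a_jf)^2 . \tag{2.3}
$$
Here the rank is that of the map $f\mapsto(a_jf)_j$. We set $\hat v_h=0$ if the denominator vanishes, and we truncate $\hat v_h$ at $\bar v+1$.

**Remark 2.1 (Implementation).** Each task contributes a quadratic function of $f$ to (2.3). As in BCL, the central server needs only the coefficients of these functions, together with the numbers of contrasts. We claim no formal privacy guarantee.

### 2.3 An adaptive confidence interval

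The bias of $\hat v_h$ comes from the differences between the tasks' nuisance functions. Since $s>1$, it shrinks like $h^2$, up to a smaller remainder. Comparing two scales therefore gives a bound on the bias at all finer scales. The idea is related to the regression of squared differences on distance in Tong and Wang (2005).

**Algorithm 1.** Put $w_*=(Kn^2)^{-1/(4s+p)}$. Let $A_1$ be a large power of two and $A_2$ a large constant.

1. For each of the three responses, choose a scale $\hat h$ as follows. If $w_*>h_0$, take $\hat h=h_0$. Otherwise let $r$ be the largest dyadic number not exceeding $w_*$, and put
$$
\hat G=(\hat v_r-\hat v_{r/A_1})_++\sigma(r).
$$
Let $\hat h$ be the largest dyadic $h\le r$ with $(h/r)^2\hat G\le\sigma(h)$.
2. Compute $\hat\theta$ from (2.2) using the three estimates $\hat v_{\hat h}$.
3. Report the interval $\hat I$ with center $\hat\theta$ and half-length $A_2$ times the sum of the three values $\sigma(\hat h)$.

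## 3 Theoretical results

### 3.1 Main results

We use the Hölder norm that bounds all derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$.

**Assumption 3.1 (Regularity).** Fix $s>1$ and $L\ge5$. Model (2.1) holds with $n\ge2$ and $|\theta|\le L$, and:

1. The covariates are independent, and $X_{k,i}$ has a density $q_k$ with $1/L\le q_k\le L$.
2. The functions $\mu_k$ and $g_k$ have Hölder norm at most $L$.
3. The errors $(e_{k,i},\xi_{k,i})$ are i.i.d. and independent of the covariates. They satisfy $Ee=E\xi=Ee\xi=0$, $E\xi^2\ge1/L$, and $Ee^4,E\xi^4\le L$.

**Assumption 3.2 (Nuisance similarity; BCL, Assumption 3.4).** There are a function $\eta_0$ and a set $S\subseteq[K]$ with $|S^c|\le\varepsilon K$ such that $\|\eta_k-\eta_0\|_\infty\le\delta$ for all $k\in S$.

Let $\mathcal P$ be the model defined by Assumption 3.1. For $\varepsilon\in[0,1]$ and $\delta\ge0$, let $\mathcal P(\varepsilon,\delta)$ be the part of it that also satisfies Assumption 3.2. Constants $c$ and $C$, including those in $\asymp$, depend only on $s,p,L$, the confidence level $\alpha$, and the exponent $\kappa$ where one appears.

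Define
$$
\rho_0=(Kn^2)^{-\frac{2s}{4s+p}},\qquad \rho_1=K^{-\frac2{p+4}}n^{-\frac{2(s+1)}{p+4}},\qquad \gamma=\frac{p(s-1)}{s(p+4)},
$$
and
$$
\mathcal R(\varepsilon,\delta)=N^{-1/2}+\min\big\{\delta^2,\ \delta^{2\gamma}\rho_0^{1-\gamma},\ \rho_1\big\}+\varepsilon^{\frac p{p+4}}\rho_1 . \tag{3.1}
$$
The rates $\rho_0$ and $\rho_1$ are the $K$-task forms of those of Robins et al. (2008) and Aronow and Lopatto (2026a). With $K_*=n^{4s/p-1}$,
$$
\rho_0=N^{-1/2}(K/K_*)^{\frac{p}{2(4s+p)}},\qquad \rho_1=N^{-1/2}(K/K_*)^{\frac p{2(p+4)}} . \tag{3.2}
$$
Hence $N^{-1/2}<\rho_0<\rho_1$ when $K>K_*$.

**Theorem 3.1 (Estimation).** *Let $p\le4s$ and $\kappa>0$. For all $n\ge2$, $K\ge1$, $\varepsilon$ and $\delta$,*
$$
cN^{-\kappa}\mathcal R(\varepsilon,\delta)\ \le\ \inf_{\hat\theta}\sup_{\mathcal P(\varepsilon,\delta)}E|\hat\theta-\theta|\ \le\ C\,\mathcal R(\varepsilon,\delta).
$$
*The factor $N^{-\kappa}$ can be removed if $\varepsilon=0$ and $\delta\le n^{-s/p}N^{-\kappa}$. In all cases the minimax risk is at least $c\{N^{-1/2}+\min(\delta^2,\rho_0)\}$. The upper bound is attained by (2.2) and (2.3), at a scale that depends on $(\varepsilon,\delta)$.*

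Up to the factor $N^\kappa$, the theorem shows that similarity can be useless in two ways. First, $\delta\ge n^{-s/p}$ gives the same rate as no similarity. This threshold is smaller than the error $n^{-s/(2s+p)}$ with which a task can estimate its own nuisance functions. Second, any fixed $\varepsilon>0$ gives the same rate as no similarity, even if the remaining tasks have identical nuisance functions. This happens although the outlier tasks obey the model and have the correct coefficient.

Call an interval $I$ *honest* if $P(\theta\in I)\ge1-\alpha$ for all $P\in\mathcal P$. Say that it has *length $l$ on $\mathcal P(\varepsilon,\delta)$* if $P(|I|\le l)\ge1-\alpha$ throughout that class.

**Theorem 3.2 (Honest inference).** *Let $p<4s$, $0<\alpha\le1/4$ and $\kappa>0$.*

1. *The interval $\hat I$ of Algorithm 1, which does not use $(\varepsilon,\delta)$, is honest. For every $(\varepsilon,\delta)$ it has length $C\{\rho_0+\mathcal R(\varepsilon,\delta)\}$ on $\mathcal P(\varepsilon,\delta)$.*
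2. *If an honest interval has length $l$ on $\mathcal P(\varepsilon,\delta)$, then*
$$
l\ge c\{N^{-1/2}+\rho_0+N^{-\kappa}\mathcal R(\varepsilon,\delta)\}.
$$
*The factor $N^{-\kappa}$ can be removed if $\varepsilon=0$ and $\delta\le n^{-s/p}N^{-\kappa}$.*

The floor $\rho_0$ has a simple meaning.

**Proposition 3.1 (Known densities).** *Let $p\le4s$ and $0<\alpha\le1/4$. If the $q_k$ are known, there is an honest interval of deterministic length $C(N^{-1/2}+\rho_0)$. If they are known to be uniform, no honest interval has length of smaller order on $\mathcal P(0,0)$.*

For honest inference, identical nuisance functions and known covariate densities thus give the same rate, and having both gives no further gain in the worst case. The adaptation in Theorem 3.2 recovers only the loss caused by unknown densities.

Combining the bounds that are sharp up to constants with (3.2) gives exact thresholds.

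**Corollary 3.1 (Parametric rates).** *Along any sequence of problems:*

1. *For $p\le4s$ and $\varepsilon=0$, the minimax risk is $O(N^{-1/2})$ if and only if $\min\{K/K_*,\,N\delta^4\}$ is bounded.*
2. *For $p<4s$, $0<\alpha\le1/4$ and any $(\varepsilon,\delta)$, an honest interval of length $O(N^{-1/2})$ on $\mathcal P(\varepsilon,\delta)$ exists if and only if $K/K_*$ is bounded.*

BCL argue that nuisance fusion is needed for the parametric rate when $K$ is large. The corollary locates the threshold at $K_*$. Beyond it, fusion can deliver a parametric point estimate, but no honest interval can certify that accuracy.

The following table summarizes the case $K\ge K_*$ and $\varepsilon=0$, to the precision of the theorems. Outliers add $\varepsilon^{p/(p+4)}\rho_1$ to every entry.

| Range of $\delta$ | Minimax risk | Honest length |
|---|---|---|
| $\delta\le N^{-1/4}$ | $N^{-1/2}$ | $\rho_0$ |
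| $N^{-1/4}\le\delta\le\rho_0^{1/2}$ | $\delta^2$ | $\rho_0$ |
| $\rho_0^{1/2}\le\delta\le n^{-s/p}$ | $\delta^{2\gamma}\rho_0^{1-\gamma}$ | $\delta^{2\gamma}\rho_0^{1-\gamma}$ |
| $\delta\ge n^{-s/p}$ | $\rho_1$ | $\rho_1$ |

### 3.2 Example: second-order smoothness

BCL work with $s=2$. For a common coefficient and any bandwidth, the bound in their Theorem 3.3 is at least of order
$$
N^{-1/2}+\min\{\delta^2,n^{-4/(4+p)}\}+\varepsilon n^{-4/(4+p)}.
$$
Take $p=4$ and $K=n^3$. This becomes $n^{-2}+\min\{\delta^2,n^{-1/2}\}+\varepsilon n^{-1/2}$, whereas
$$
\mathcal R(\varepsilon,\delta)=n^{-2}+\min\{\delta^2,\ \delta^{1/2}n^{-5/4},\ n^{-3/2}\}+\varepsilon^{1/2}n^{-3/2}.
$$
For $\varepsilon=0$, their dependence on $\delta$ is optimal when $\delta\le n^{-5/6}$. For larger $\delta$ it can be improved, by a factor of up to $n$. Honest intervals shrink from $n^{-3/2}$ to $n^{-5/3}$ as the tasks become similar. They cannot reach $n^{-2}$.

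## 4 Discussion

We have determined the exponents for estimation and honest inference under nuisance similarity. The lower bounds use Gaussian errors. They also apply to larger models, such as the one in BCL where the coefficients may differ between tasks.

Several questions remain open. We have not removed the factor $N^{-\kappa}$ when $\varepsilon>0$ or when $\delta$ is near or above $n^{-s/p}$. We do not treat $p>4s$, or the adaptive interval at $p=4s$. Our upper bounds use a common coefficient and common error variances, and the comparison of two scales in Algorithm 1 relies on the latter. Finally, the constants in the procedures are chosen for the proofs and would need calibration in practice.

# Supplementary Material

Put $\Phi(x)=(Kn^2)^{-2/(p+4)}x^{p/(p+4)}$. Direct calculation gives, for every $h>0$,
$$
\Phi(x)=\sigma(h)^{\frac4{p+4}}(h^2x)^{\frac p{p+4}},\qquad \Phi(\delta^{2-2/s})=\delta^{2\gamma}\rho_0^{1-\gamma},\qquad \Phi(n^{-2(s-1)/p})=\rho_1. \tag{S.1}
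$$
Also $\sigma(w_*)=w_*^{2s}=\rho_0$, $\sigma(h_0)\asymp N^{-1/2}$ and $H\asymp n^{-1/p}$.

## A Proofs of the upper bounds

Fix one of the three responses. Its regression functions $F_k$ have Hölder norm at most $2L$. The error of (2.2) is at most $C$ times the sum of the three errors $|\hat v-v|$.

For a bounded function $f$ and dyadic $h\le h_0$, define
$$
|f|_h^2=\sum_{\text{cells }\mathcal C}E_y\sum_{h\text{-cubes }Q\subset\mathcal C}\int_Q\{R_yf-(R_yf)_Q\}^2 .
$$
Here $(\cdot)_Q$ is the average over $Q$, and $y$ is uniform on the product of the anchor boxes of $\mathcal C$. This is a Hilbert seminorm. So, with $\bar F=K^{-1}\sum_kF_k$,
$$
V(h):=\frac1K\sum_k|F_k-\bar F|_h^2=\min_f\frac1K\sum_k|F_k-f|_h^2 . \tag{A.1}
$$
By compactness, interpolation is stable: on the cell, $|P_yf|+H|\nabla P_yf|\le C\max_i|f(y_i)|$. In particular $|a_jf|\le C\|f\|_\infty$.

### A.1 Properties of the contrasts

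**Lemma A.1.** *For bounded functions $\Delta_1,\dots,\Delta_K$,*
$$
EJ_h\asymp m(h),\qquad E\sum_j(a_j\Delta_{k(j)})^2\asymp\frac{m(h)}K\sum_k|\Delta_k|_h^2 .
$$
*The variances of $J_h$ and of the sum are at most $Cm(h)$ and $Cm(h)\max_k\|\Delta_k\|_\infty^4$.*

*Proof.* A cell has probability at least $1/(Ln)$ under each $q_k$. It therefore contains the required number of observations from task $k$ with probability bounded below. Given the cell labels of all observations, the points are independent, with densities within a factor $L^2$ of the uniform density on their cells. The anchors then fall in their boxes with probability $\asymp1$, and the pair falls in one $h$-cube with probability $\asymp(h/H)^p$. There are $KH^{-p}$ combinations of task and cell, so $EJ_h\asymp m(h)$. The second formula follows in the same way from
$$
\iint_{Q^2}\{R(x)-R(x')\}^2\,dx\,dx'=2h^p\int_Q(R-R_Q)^2 .
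$$

Given the labels, the contributions of different cells are independent. Each has conditional mean equal to a nonnegative constant times the indicator that the cell has enough observations. Within a task these indicators are nonpositively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Different tasks are independent. Each variance is thus at most the sum of the second moments of its terms. ∎

**Lemma A.2.** *For dyadic $h\le r\le h_0$,*
$$
V(h)\le C(h/r)^2\{V(r)+r^{2s}\}. \tag{A.2}
$$
*On $\mathcal P(\varepsilon,\delta)$,*
$$
V(h)\le C\min\{\delta^2,\ h^2\delta^{2-2/s},\ h^2n^{-2(s-1)/p}\}+C\varepsilon h^2n^{-2(s-1)/p}. \tag{A.3}
$$

*Proof.* Let $\Delta$ have Hölder norm at most $4L$, and put $R=R_y\Delta$. On an $h$-cube $Q$, the Poincaré inequality gives $\int_Q(R-R_Q)^2\le Ch^2\int_Q|\nabla R|^2$. On an $r$-cube $Q$, the function $R$ is a polynomial of degree at most $\ell$ plus a remainder of size $Cr^s$ whose gradient has size $Cr^{s-1}$. Equivalence of norms on polynomials modulo constants gives
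$$
r^2\int_Q|\nabla R|^2\le C\int_Q(R-R_Q)^2+Cr^{2s}|Q| .
$$
Taking $\Delta=F_k-\bar F$ and summing proves (A.2).

Stability, applied to the Taylor remainder of $\Delta$ on a cell, gives $|\nabla R|\le CH^{s-1}$. Without anchors this holds because $H=1$. If $\|\Delta\|_\infty\le4\delta$, then $|R|\le C\delta$. Suppose also that $\delta\le H^s$. Comparing $\Delta$ with its Taylor polynomial on a cube of side $\delta^{1/s}$ gives $|\nabla\Delta|\le C\delta^{1-1/s}$, while $|\nabla P_y\Delta|\le C\delta/H\le C\delta^{1-1/s}$. If $\delta>H^s$, the bound $|\nabla R|\le C\delta^{1-1/s}$ follows from the first one.

Now take $f=F_{k_0}$ in (A.1) for some $k_0\in S$, or $f=0$ if $S$ is empty. This proves (A.3). ∎

The next lemma shows that no single contrast has much influence on the common fit.

**Lemma A.3.** *Let $r\le h_0$. Every possible contrast $a$ at scale $r$ satisfies $(af)^2\le Cr^{-p}|f|_r^2$ for all $f\in\mathcal S_r$.*

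*Proof.* Work in the cell of $a$. Subtracting the polynomial $E_yP_yf$ changes neither side, so assume $E_yP_yf=0$. The contribution of this cell to $|f|_r^2$ is then
$$
\sum_Q\int_Q(f-f_Q)^2+E_y\sum_Q\int_Q\{P_yf-(P_yf)_Q\}^2 .
$$
By equivalence of norms, the first term is at least $cr^p\{f(x_1)-f(x_2)\}^2$. This finishes the proof if there are no anchors.

The second term is at least
$$
cr^2E_y\int_{\mathcal C}|\nabla P_yf|^2\ \ge\ cr^2H^{p-2}\sum_{i\ge2}E_y\{f(y_i)-f(y_1)\}^2 .
$$
Put $\beta=E_yf(y_1)$. The anchors are independent and $d\ge2$, so the last sum is at least $\sum_{i\ge1}E_y\{f(y_i)-\beta\}^2$. Each anchor box is a union of $r$-cubes. Hence this is at least $c(r/H)^pZ^2$, where $Z$ is the supremum of $|f-\beta|$ over the boxes.

The second term is therefore at least $cr^p(r/H)^2Z^2$. Stability gives $|P_yf(x_1)-P_yf(x_2)|\le C(r/H)Z$ for every admissible $y$, which completes the proof. ∎

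### A.2 The error of the fused estimator

**Lemma A.4.**

1. *If $p\le4s$, then $E|\hat v_h-v|\le C\{V(h)+\sigma(h)\}$ for all dyadic $h\le h_0$.*
2. *Let $p<4s$ and $w_*\le h_0$, and let $r$ be as in Algorithm 1. For each $\alpha'>0$ and all $N\geq N_0$, with probability at least $1-\alpha'$,*
$$
\hat v_r-v\ge cV(r)-C\sigma(r).
$$
*Here $N_0$, $c$ and $C$ may depend on $\alpha'$.*

*Proof.* Write $m=m(h)$. Part 1 is trivial for bounded $m$, because $\hat v_h$ is truncated. For large $m$, and $A_0$ large enough,
$$
\dim\mathcal S_{w(h)}\le d\max\{1,(2/A_0)^pm^{p/(4s)}\}\le EJ_h/4 .
$$
By Lemma A.1, $EJ_h/2\le J_h\le2EJ_h$ except with probability $C/m$. On this event the denominator $\mathrm{df}$ of (2.3) is of order $m$.

Let $\mathrm{RSS}^0$ be the minimum in (2.3) with $a_jW$ replaced by $a_jF_{k(j)}$. Given the covariates, the noises in the $a_jW$ are independent, with mean zero, variance $v$ and bounded fourth moments. The minimum in (2.3) is the quadratic form of a projection of rank $\mathrm{df}$. Its conditional mean is $v\cdot\mathrm{df}+\mathrm{RSS}^0$, and its conditional variance is at most $C(\mathrm{df}+\mathrm{RSS}^0)\le Cm$. So on the event above, and before truncation,
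$$
E\big[\,|\hat v_h-v-\mathrm{RSS}^0/\mathrm{df}|\ \big|\ X\big]\le C\sigma(h). \tag{A.4}
$$
Some $f\in\mathcal S_{w(h)}$ has $\|f-\bar F\|_\infty^2\le Cw(h)^{2s}\le C\sigma(h)$. Lemma A.1 then gives $E\,\mathrm{RSS}^0\le Cm\{V(h)+\sigma(h)\}$. This proves part 1.

For part 2, take $h=r$. Then $m\asymp r^{-4s}$, $r^{2s}\le\sigma(r)$, and $r\to0$ as $N\to\infty$. Since $w(r)\ge r$, we may bound $\mathrm{RSS}^0$ from below by minimizing over $\mathcal S_r$.

The quadratic form $f\mapsto E\sum_j(a_jf)^2\asymp m|f|_r^2$ on $\mathcal S_r$ is block diagonal over cells. By Lemma A.3, all contrasts vanish on its null space. Take the quotient by that space and choose orthonormal coordinates in each block. Then $a_j$ becomes a vector $z_j$ in the block of its cell, and
$$
E\sum_jz_jz_j^\top=I,\qquad \|z_j\|^2\le\lambda:=Cr^{4s-p}\to0 .
$$
Within a block, the summands come from different tasks and are independent. For independent positive semidefinite $d'\times d'$ matrices of norm at most $\lambda$ whose means sum to $I$, the least eigenvalue of the sum is below $1-\iota$ with probability at most $d'e^{-\iota^2/(2\lambda)}$ (Tropp, 2012, Theorem 1.1). Take $\iota=\lambda^{1/4}$ and sum over blocks. The total dimension is at most $dr^{-p}$, so $\sum_jz_jz_j^\top\succeq(1-\iota)I$ with probability tending to one.

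Choose $\bar f\in\mathcal S_r$ with $\|\bar f-\bar F\|_\infty\le Cr^s$, and put
$$
u_j=a_j(F_{k(j)}-\bar f),\qquad \Gamma=E\sum_ju_j^2,\qquad \mathbf b=E\sum_ju_jz_j .
$$
By Lemma A.1 and (A.1),
$$
\Gamma\le C\{mV(r)+\sqrt m\},\qquad \Gamma-\|\mathbf b\|^2=\min_{f\in\mathcal S_r}E\sum_j\{a_j(F_{k(j)}-f)\}^2\ge cmV(r).
$$
Orthogonality of the blocks and independence within them give $E\|\sum_ju_jz_j-\mathbf b\|^2\le\lambda\Gamma$. Lemma A.1 gives $\operatorname{Var}\sum_ju_j^2\le Cm$. By Chebyshev's inequality, with probability at least $1-\alpha'/2$,
$$
\mathrm{RSS}^0\ \ge\ \sum_ju_j^2-\frac{\|\sum_ju_jz_j\|^2}{1-\iota}\ \ge\ \Gamma-\|\mathbf b\|^2-C\iota\Gamma-C\sqrt m\ \ge\ cmV(r)-C\sqrt m .
$$
Combine this with (A.4). Truncation at $\bar v+1$ changes only the constant $c$, because $V(r)\le C$. ∎

### A.3 Completion of the upper bounds

**Theorem 3.1.** Let $h$ be the largest dyadic number with $h\le h_0$ and $\sigma(h)\ge\mathcal R(\varepsilon,\delta)$. Then $\sigma(h)\le C\mathcal R(\varepsilon,\delta)$. By (S.1), $\Phi(x)\le\sigma(h)$ implies $h^2x\le\sigma(h)$. Comparing (3.1) with (A.3) term by term gives $V(h)\le C\sigma(h)$. Lemma A.4 finishes the proof. ∎

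**Theorem 3.2, part 1.** For bounded $N$, all the quantities involved are of constant order, and a large $A_2$ suffices. So let $N$ be large.

If $w_*>h_0$, then (A.3) with $\varepsilon=1$ gives $V(h_0)\le Ch_0^{2s}\le C\sigma(h_0)\le CN^{-1/2}$ on all of $\mathcal P$. Lemma A.4 and Markov's inequality give the claim.

Otherwise put $G=V(r)+\sigma(r)$. By (A.2) and Lemma A.4,
$$
E|\hat v_h-v|\le C\{(h/r)^2G+\sigma(h)\}\qquad(h\le r). \tag{A.5}
$$
Thus, with probability at least $1-\alpha/6$,
$$
cV(r)-C\sigma(r)\le\hat v_r-v\le CG,\qquad |\hat v_{r/A_1}-v|\le C\{A_1^{-2}G+A_1^{p/2}\sigma(r)\},
$$
where $c$ and $C$ do not depend on $A_1$. Fix $A_1$ with $CA_1^{-2}\le c/2$. Since also $\hat G\ge\sigma(r)$, we get $\hat G\asymp G$ on this event.

By construction, $\hat h$ is within a factor of two of $r\{\sigma(r)/\hat G\}^{2/(p+4)}$. On the event, $\hat h$ therefore belongs to a deterministic set of at most $C$ dyadic scales. Each scale $h$ in this set satisfies
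$$
(h/r)^2G\le C\sigma(h),\qquad \sigma(h)\asymp\sigma(r)^{\frac4{p+4}}G^{\frac p{p+4}} .
$$
Apply (A.5), Markov's inequality and a union bound over the set. With probability at least $1-\alpha/3$, we obtain $|\hat v_{\hat h}-v|\le C\sigma(\hat h)$. A union bound over the three responses proves honesty for large $A_2$.

On the same event, (A.3) and (S.1) give
$$
\sigma(\hat h)\le C\big[\rho_0+\min\{\delta^{2\gamma}\rho_0^{1-\gamma},\rho_1\}+\varepsilon^{\frac p{p+4}}\rho_1\big].
$$
Since $\delta^{2\gamma}\rho_0^{1-\gamma}\le\max(\delta^2,\rho_0)$, this is at most $C\{\rho_0+\mathcal R(\varepsilon,\delta)\}$. ∎

**Proposition 3.1, upper bound.** We use the second-order estimator of Robins et al. (2008). Let $\Pi$ be the kernel of the $L^2$ projection onto $\mathcal S_r$, where $r\asymp w_*$ is dyadic. Average the following statistic over the tasks:
$$
\frac1n\sum_i\frac{W_{k,i}^2}{q_k(X_{k,i})}-\frac1{n(n-1)}\sum_{i\ne j}\frac{W_{k,i}W_{k,j}\,\Pi(X_{k,i},X_{k,j})}{q_k(X_{k,i})q_k(X_{k,j})} .
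$$
Its mean is $v+\|F_k-\Pi F_k\|_2^2=v+O(r^{2s})$. The function $\Pi F_k$ is bounded and $\iint\Pi^2=dr^{-p}$, so Hoeffding's decomposition bounds the variance by $C(n^{-1}+n^{-2}r^{-p})$. The average has root mean squared error at most $C(N^{-1/2}+\rho_0)$. Truncate it to $[0,\bar v]$, and apply (2.2) and Markov's inequality. ∎

## B Proofs of the lower bounds

### B.1 Reduction and two tools

Let $W=F_k(X)+\sqrt{1+t}\,Z$ with $|t|\le1/2$, where $Z$ and $Z'$ are independent standard normal variables. Put
$$
T=(W+Z')/\sqrt2,\qquad Y=(W-Z')/\sqrt2 .
$$
Then (2.1) holds with independent Gaussian errors, $\theta=t/(2+t)$ and $\mu_k=g_k=F_k/\sqrt2$. Assumption 3.1 holds if $F_k$ has Hölder norm at most $1$ and $1/L\le q_k\le L$. It therefore suffices to compare laws of $(X,W)$.

Consider two priors on $\mathcal P$, with noise variances $1$ and $1+t$, whose mixture laws are within total variation distance $1/10$. We use two standard consequences.

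- If both priors give mass at least $9/10$ to $\mathcal P(\varepsilon,\delta)$, the minimax risk on that class is at least $c|t|$.
- If the first prior does so, an honest interval of length $l$ on that class has $l\ge|t|/3$. Indeed, under the first mixture, the interval contains both values of $\theta$ and has length at most $l$ with probability at least $1-3\alpha-2/10>0$.

Taking $F_k=0$, uniform densities and $t=cN^{-1/2}$ gives the lower bound $cN^{-1/2}$ for both problems.

For $|t|<1$, the inner product in $L^2(\mathcal N(0,1))$ of the likelihood ratios of $\mathcal N(x,1+t)$ and $\mathcal N(x',1+t)$ is
$$
\Upsilon_t(x,x')=(1-t^2)^{-1/2}\exp\left\{\frac{xx'+t(x^2+x'^2)/2}{1-t^2}\right\}.
$$

**Lemma B.1.** *Let $f$ be a bounded random vector with independent copy $f'$. Let $0<\zeta\le1$, and let $\Gamma$ be a fixed diagonal matrix with $\|\Gamma\|\le\zeta^2/2$. Let $Q$ be the mixture of $\mathcal N(f,I+\Gamma)$ over $f$. In $L^2(\mathcal N(0,I))$, the component of $dQ/d\mathcal N(0,I)$ orthogonal to the polynomials of degree at most $D$ has squared norm at most*
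$$
\zeta^{2D+2}\,E\prod_i\Upsilon_{\Gamma_{ii}/\zeta^2}(f_i/\zeta,f'_i/\zeta).
$$

*Proof.* The generating function of the Hermite moments of $Q$ is $E\exp(y^\top f+y^\top\Gamma y/2)$. So each Hermite moment of degree $j$ is $\zeta^j$ times that of the mixture built from $(f/\zeta,\Gamma/\zeta^2)$. The displayed expectation is the squared norm of the likelihood ratio of the latter mixture. Apply Parseval's identity. ∎

**Lemma B.2.** *Fix a box and an integer $D$. Any sufficiently small change in the moments of degrees $1$ to $D$ of the uniform law on the box is realized by a probability density on the box. This density is an affine function of the change.*

*Proof.* Take polynomials $\pi_{\mathsf m}$ that are dual, in $L^2$ of the uniform law, to the monomials $\mathsf m$ of degree at most $D$. For changes $b_{\mathsf m}$, use the density $1+\sum_{\mathsf m\ne1}b_{\mathsf m}\pi_{\mathsf m}$ relative to the uniform law. ∎

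Fix a smooth function $\phi$, compactly supported in $(-1,1)^p$, with $\sum_{\nu\in\mathbb Z^p}\phi(x-\nu)^2=1$. For $0<w\le1$, the *window* $\nu$ is the set of $x\in[0,1]^p$ with $x/w-\nu\in(-1,1)^p$. Each point lies in at most $2^p$ windows.

### B.2 Uniform designs

The following is a random-bump construction in the style of Shen et al. (2020).

**Proposition B.1.** *Let $p\le4s$ and $w\le w_*$. There is a prior with uniform densities, $\|F_k\|_\infty\le w^s$ and $|t|\asymp w^{2s}$ whose mixture is within total variation distance $1/10$ of the model with uniform densities, $F_k=0$ and $t=0$.*

*Proof.* Put $a=c_0w^s$ and $t=-a^2$. Independently for each task, let $F=a\sum_\nu\epsilon_\nu\phi(\cdot/w-\nu)$, with independent random signs $\epsilon_\nu$. For small $c_0$, its Hölder norm is at most $1$ and $\|F\|_\infty\le w^s$. For an independent copy $F'$, put
$$
\Xi=\int\Upsilon_t(F(x),F'(x))\,dx-1 .
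$$
The $\chi^2$ divergence for all $K$ tasks satisfies $1+\chi^2=\{E(1+\Xi)^n\}^K\le(Ee^{n\Xi})^K$.

For each $x$, the variable $F(x)+\sqrt{1-a^2}\,Z$ has the same first three moments as $Z$. Lemma B.1, with $D=3$ and $\zeta=Ca$, gives $E\Xi\le Ca^8$. The variable $\Xi$ depends on at most $Cw^{-p}$ signs, and changing one of them changes $\Xi$ by at most $Cw^pa^2$. The bounded differences inequality and $a^4\le w^p$ give
$$
\log(1+\chi^2)\le CK(na^8+n^2w^pa^4)\le Cc_0^4Kn^2w^{4s+p}\le Cc_0^4 .
$$
Take $c_0$ small. ∎

With $w=w_*$, the null model lies in $\mathcal P(0,0)$ and the alternatives lie in $\mathcal P$. This gives the bound $c\rho_0$ in Theorem 3.2 and Proposition 3.1. With $w=\min(w_*,\delta^{1/s})$, both lie in $\mathcal P(0,\delta)$. This gives the bound $c\min(\delta^2,\rho_0)$ in Theorem 3.1.

### B.3 Prescribing posterior means

For unknown designs we adapt the strategy of Aronow and Lopatto (2026a). We take from them the use of random densities, interpolation kernels with a product representation and a small defect, windows whose squares sum to one, and a reweighting of the prior. Their errors have covariate-dependent laws, whereas ours are i.i.d. Gaussian. We also need a second moment matching, across tasks, so that a small fraction of outliers can hide a shift in all the tasks.

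Call a function $\Psi$ of $z_1,\dots,z_m\in(-1,1)^p$ *separable with bound $B$* if
$$
\Psi(z)=B\,E\prod_{i=1}^m\psi_i(z_i)
$$
for some jointly measurable random functions with $|\psi_i|\le1$. Bounds add under sums, multiply under products, and integrate under integrals. Polynomials are separable. The function $e^{-u|z-z'|^2}$ is separable with bound $2$ for every $u\geq0$, since it equals
$$
2E\big[\cos(\sqrt{2u}\,Z^\top z+\vartheta)\cos(\sqrt{2u}\,Z^\top z'+\vartheta)\big],
$$
where $Z\sim\mathcal N(0,I_p)$ and $\vartheta$ is uniform on $[0,2\pi]$.

**Lemma B.3.** *Fix $0<\beta\le1/3$. For $1\le\iota\le I$ and $1\le m\le M$, let $\Psi_\iota(z_1,\dots,z_m)$ be symmetric and separable with bound $B$. Put $\Psi_\iota=0$ for $m=0$. There are a random function $\omega$ with values in $[(1-\beta)^2,(1+\beta)^2]$ and random variables $S_\iota$, bounded by a constant depending only on $(I,M,B,\beta)$, such that*
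$$
E\Big[S_\iota\prod_{i=1}^m\omega(z_i)\Big]=\Psi_\iota(z_1,\dots,z_m)\,E\prod_{i=1}^m\omega(z_i)\qquad(0\le m\le M).
$$

*Proof.* Define a random step that maps a function $\omega^-$ with $|\omega^-|\le2$ to a new function. Draw $(\iota,m)$ uniformly, and draw $\psi_1,\dots,\psi_m$ from the representation of $\Psi_\iota$ in $m$ variables. Draw independent signs $\epsilon_1,\dots,\epsilon_m$, and draw $\varsigma$ uniformly from $[1-\beta,1+\beta]$. The output is
$$
\varsigma\Big(1+\frac{\beta}{2M}\,\omega^-\sum_{j=1}^m\epsilon_j\psi_j\Big).
$$
Start from the constant function $1$ and take $j$ steps with probability $2^{-j-1}$, for $j\ge0$. Call the result $\omega$. It has the required range. Given that at least one step is taken, the input $\omega^-$ of the last step has the same law as $\omega$.

Let $D_m$ be a polynomial with $E[D_m(\varsigma)\varsigma^{m'}]=1\{m=m'\}$ for $0\le m'\le M$. If the last step drew $(\iota,m)$, put
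$$
S_\iota=\frac{2IMB}{m!}\Big(\frac{2M}{\beta}\Big)^m\epsilon_1\cdots\epsilon_m\,D_m(\varsigma).
$$
Otherwise put $S_\iota=0$.

Consider $E[S_\iota\prod_{i\le m'}\omega(z_i)]$. Averaging over $\varsigma$ removes every last step with $m\ne m'$. For $m=m'$, averaging over the signs keeps only the terms in which each sign is used once. These terms sum to
$$
\Big(\frac\beta{2M}\Big)^m\prod_i\omega^-(z_i)\sum_{\text{permutations }\tau}\ \prod_i\psi_{\tau(i)}(z_i).
$$
By symmetry, the sum over permutations has mean $m!\,\Psi_\iota(z)/B$. The last step exists and has index $(\iota,m)$ with probability $1/(2IM)$. Multiplying these factors gives the identity. ∎

### B.4 Unknown designs

**Proposition B.2.** *Let $p\le4s$ and $\kappa>0$. There are $c$ and $N_0$ with the following property. Suppose $N\ge N_0$, $nw^p\le N^{-\kappa}$ and $0<\pi\le1$, and put*
$$
t=c\min\{\pi w^{2s},\ \Phi(\pi w^{2s-2})\}.
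$$
*There are two priors on $\mathcal P$, with noise variances $1$ and $1+t$, whose mixtures are within total variation distance $1/10$. Under both, the tasks are independent, $\|F_k\|_\infty\le w^s$, and $F_k\ne0$ with probability at most $\pi$.*

*Proof.* Fix integers $M\ge\max(2,3/\kappa)$ and $D\ge\max(2,8/\kappa)$. Put
$$
U=\max\{1,(\pi^2Kn^2w^{4s+p})^{2/(p+4)}\}.
$$
Then $U\le N$ and $t=c\pi w^{2s}/U$. We describe the priors for one task and use independent copies for the others.

*Step 1: an interpolation kernel.* For $2\le m\le M$, put
$$
U_m=\max\{1,U(1+\log U)^{2-m}\},\qquad \mathcal T_m=\Big\{u\in(0,\infty)^{m-1}:\prod_j\max(1,u_j)\le U_m\Big\}.
$$
By induction on the dimension, $\mathcal T_m$ has volume at most $CU_m(1+\log U_m)^{m-2}\le CU$.

Let $\mathbf v(x)$ be the vector of monomials of degree less than $M$. For $z=(z_1,\dots,z_m)$, define a symmetric matrix $\mathbf A(z)$ by
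$$
\mathbf v(x)^\top\mathbf A(z)\mathbf v(x')=\sum_{i=1}^m\int_{\mathcal T_m}\prod_{j\ne i}\langle x-z_j,x'-z_j\rangle\,e^{-u_j|z_i-z_j|^2}\,du ,
$$
where the coordinates of $u$ are indexed by $j\ne i$. Define the right side to be $1$ for $m=1$ and $0$ for $m=0$. The entries of $\mathbf A(z)/U$ are symmetric in $z$ and separable with bound $C$.

The $i$th summand vanishes if $x$ or $x'$ equals some $z_j$ with $j\ne i$. Hence
$$
\mathbf v(z_i)^\top\mathbf A(z)\mathbf v(z_j)=1\{i=j\}\,\chi_i(z), \tag{B.1}
$$
where, for independent standard exponential variables $E_j$,
$$
\chi_i(z)=P\Big\{\prod_{j\ne i}\max\big(1,E_j/|z_i-z_j|^2\big)\le U_m\Big\}.
$$
For $m=1$ we have $\chi_1=1$.

Fix $z_i$ and let the other points be independent and uniform on $(-1,1)^p$. The factors in the product are then independent, and each exceeds $x\ge1$ with probability at most $Cx^{-p/2}$. Their logarithms are stochastically dominated by a constant plus an exponential variable of rate $p/2$. The gamma tail bound gives
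$$
\int\{1-\chi_i(z)\}\prod_{j\ne i}dz_j\le CU^{-p/2}(1+\log U)^{(m-2)(1+p/2)}. \tag{B.2}
$$

*Step 2: the covariate density.* Apply Lemma B.3 to the monomials $\Psi_\iota$ of degrees $1$ to $D$ in the entries of $\mathbf A/U$. Take independent copies $(\omega_\nu,S_\nu)$ for the windows, and extend each $\omega_\nu$ by $1$ outside $(-1,1)^p$. Put
$$
\tilde q(x)=\prod_\nu\omega_\nu(x/w-\nu),\qquad q=\tilde q\Big/\int\tilde q .
$$
For $\beta$ small enough, $1/L\le q\le L$. Reweight the joint law of the copies by a factor proportional to $(\int\tilde q)^n$. Then draw $X=(X_1,\dots,X_n)$ i.i.d. from $q$.

The reweighting cancels the normalization in the likelihood. Given $X$, the pairs $(\omega_\nu,S_\nu)$ are therefore independent, and the original law of the $\nu$th pair is weighted by $\prod_i\omega_\nu(X_i/w-\nu)$. Let $z_\nu$ be the list of rescaled covariates $X_i/w-\nu$ in window $\nu$. Call $X$ *good* if no window contains more than $M$ points. For good $X$, Lemma B.3 gives
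$$
E[S_{\nu,\iota}\mid X]=\Psi_\iota(z_\nu). \tag{B.3}
$$
The law of $X$ will be the same under both priors, and
$$
P(X\text{ is not good})\le Cn(nw^p)^M\le CN^{-2}.
$$

*Step 3: the regression function.* We write $\equiv$ for equality of power series up to degree $D$. Let $\mathbf c^0$ be uniform on the cube with sides $[-1,1]$ in the dimension of $\mathbf v$. For a number $\lambda$, consider the series in $y$
$$
\exp\Big\{\frac\lambda{2U}\,y^\top\mathbf A(z_\nu)y\Big\}\,Ee^{y^\top\mathbf c^0}. \tag{B.4}
$$
Its formal moments up to degree $D$ differ from the moments of $\mathbf c^0$ by linear combinations of the $\Psi_\iota(z_\nu)$. The coefficients are $O(|\lambda|)$ for $|\lambda|\le1$.

Replace each $\Psi_\iota(z_\nu)$ by $S_{\nu,\iota}$. If $|\lambda|\le\lambda_0$, a small constant, Lemma B.2 gives a density on the cube with the resulting moments. Draw a coefficient vector $\mathbf c_\nu$ from it, independently over windows. This draw does not use $X$.

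The density is affine in $S_\nu$. So (B.3) shows that, for good $X$, the series $E[e^{y^\top\mathbf c_\nu}\mid X]$ agrees with (B.4) up to degree $D$. Given such an $X$, the $\mathbf c_\nu$ are independent and centered.

Put $a=c_0w^s$ and $\tau=\lambda_0a^2/(4U)$. Give the task a *type* $(\varrho,u)$, drawn independently of the variables in Step 2. The type is either $(0,0)$ or a point of the box $[1/2,1]\times[-1,1]$. Use $\lambda=\lambda_0u/(4\varrho^2)$, with $\lambda=0$ for type $(0,0)$, and set
$$
F(x)=\varrho a\sum_\nu\phi(x/w-\nu)\,\mathbf c_\nu^\top\mathbf v(x/w-\nu).
$$
For small $c_0$, this function has Hölder norm at most $1$ and $\|F\|_\infty\le w^s$.

For good $X$, put $\bar\chi_i=\sum_\nu\phi(X_i/w-\nu)^2\chi_{\nu,i}\in[0,1]$, where $\chi_{\nu,i}$ is the value in (B.1) for observation $i$ in window $\nu$. By (B.1) and (B.4),
$$
E[e^{y^\top F(X)}\mid X,\varrho,u]\equiv\mathcal M_X(\varrho y)\exp\Big\{\frac{\tau u}2\sum_i\bar\chi_iy_i^2\Big\}. \tag{B.5}
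$$
Here $\mathcal M_X$ is the moment generating function of $F(X)$ when $\varrho=1$ and the coefficient vectors are independent and uniform. It does not depend on the type.

*Step 4: matching across tasks.* Let $\Lambda_0$ give mass $1-\pi$ to the type $(0,0)$, and spread mass $\pi$ uniformly over the box. Shifting $u$ by $-t/\tau$ changes the moments of $\Lambda_0$ up to degree $D$ by $O(t/\tau)$. For $c$ small, $t/(\pi\tau)$ is small. By Lemma B.2, we can realize the same change by altering only the density on the box. The resulting law $\Lambda_t$ still gives mass $1-\pi$ to $(0,0)$, and
$$
E_{\Lambda_t}\mathcal Q(\varrho,u+t/\tau)=E_{\Lambda_0}\mathcal Q(\varrho,u) \tag{B.6}
$$
for all polynomials $\mathcal Q$ of degree at most $D$. Moment matching against an atom is a familiar device in sparse mixtures; see, for example, Carpentier and Verzelen (2019).

The first prior uses $\Lambda_0$ and noise variance $1$. The second uses $\Lambda_t$ and noise variance $1+t$. Let $Q_0$ and $Q_t$ be the resulting laws of $(X,W)$ for one task.

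Let $\tilde Q$ use the first prior for $(q,F)$, but give observation $i$ the noise variance $1+t(1-\bar\chi_i)$. Set $\bar\chi_i=1$ if $X$ is not good. This law serves only as an intermediate for the triangle inequality. We have
$$
1+t+\tau u\bar\chi_i=1+t(1-\bar\chi_i)+\tau(u+t/\tau)\bar\chi_i .
$$
In the moment generating function of $W$ given by (B.5), the terms of degree at most $D$ in $y$ have degree at most $D$ in $(\varrho,u)$. So (B.6) shows that, given a good $X$, the laws $Q_t$ and $\tilde Q$ have the same moments up to degree $D$.

*Step 5: $Q_t$ is close to $\tilde Q$.* Fix a good $X$. Apply Lemma B.1 to each of the two conditional laws, with $\zeta=2n^{1/4}a$. Since $p\le4s$,
$$
\zeta^4\le16nw^{4s}\le16nw^p\le16N^{-\kappa}.
$$
We have $|F(X_i)|/\zeta\le Cn^{-1/4}$ and, for $c$ small, $|\Gamma_{ii}|/\zeta^2\le t/\zeta^2\le n^{-1/2}/4$. Hence the logarithm of the $i$th factor in Lemma B.1 is $F(X_i)F'(X_i)/\zeta^2+O(1/n)$.

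Condition on $F'$ and on the type of $F$. Then $\sum_iF(X_i)F'(X_i)/\zeta^2$ is a sum over at most $2^pn$ occupied windows. Its terms are independent, centered and bounded by $Cn^{-1/2}$. By Hoeffding's lemma, the expectation in Lemma B.1 is at most $C$.

The two likelihood ratios have the same components of degree at most $D$. Their $L^2$ distance is therefore at most $C\zeta^{D+1}\le CN^{-2}$. Adding the probability of a bad design and summing over tasks gives
$$
\mathrm{TV}(Q_t^{\otimes K},\tilde Q^{\otimes K})\le C/N .
$$

*Step 6: $\tilde Q$ is close to $Q_0$.* These laws have the same distribution of $(X,F)$. By data processing,
$$
\mathrm{KL}(\tilde Q\,\|\,Q_0)\le Ct^2\sum_iE(1-\bar\chi_i).
$$
Condition on $q$ and $X_i$. Each window containing $X_i$ has volume at most $(2w)^p$, and $q\le L$. Sum over the choices of the other $m-1$ observations in the window and use (B.2):
$$
E(1-\bar\chi_i)\le C\sum_{m=2}^M(nw^p)^{m-1}U^{-p/2}(1+\log U)^{(m-2)(1+p/2)}\le Cnw^pU^{-p/2}.
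$$
The last inequality uses $nw^p\le N^{-\kappa}$ and $U\le N$. By the choice of $U$,
$$
K\,\mathrm{KL}(\tilde Q\,\|\,Q_0)\le Cc^2\pi^2Kn^2w^{4s+p}U^{-(p+4)/2}\le Cc^2 .
$$
Pinsker's inequality and Step 5 finish the proof, for $c$ small and $N_0$ large. ∎

### B.5 Completion of the lower bounds

For bounded $N$, the bound $cN^{-1/2}$ suffices. Otherwise apply Proposition B.2 with $\kappa'=\kappa p/(2s)$ in place of $\kappa$. The largest allowed width is
$$
w_0=(nN^{\kappa'})^{-1/p},\qquad\text{so that}\quad w_0^{2s}=N^{-\kappa}n^{-2s/p}.
$$
Multiplying $w$ by $x\le1$ multiplies the separation $t$ by at least $x^{2s}$.

We also use the identity
$$
\varepsilon^{\frac p{p+4}}\rho_1=(N^{-1/2})^{\frac4{p+4}}(\varepsilon n^{-2s/p})^{\frac p{p+4}}.
$$
A geometric mean is at most the larger of its two terms, so
$$
\varepsilon^{\frac p{p+4}}\rho_1\le N^{-1/2}+\min\{\varepsilon n^{-2s/p},\ \varepsilon^{\frac p{p+4}}\rho_1\}. \tag{B.7}
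$$

*The outlier term.* For $\varepsilon>0$, take $\pi=\varepsilon/10$ and $w=w_0$. By Markov's inequality, both priors give mass at least $9/10$ to $\mathcal P(\varepsilon,0)$, with $\eta_0=0$. The separation is at least
$$
cN^{-\kappa}\min\{\varepsilon n^{-2s/p},\ \varepsilon^{\frac p{p+4}}\rho_1\}.
$$
Together with (B.7) and the parametric bound, this gives the last term of (3.1), up to the factor $N^{-\kappa}$.

*The similarity term.* For $\delta>0$, take $\pi=1$ and $w=\min(\delta^{1/s},w_0)$. Both priors are supported on $\mathcal P(0,\delta)$. By (S.1), there are three cases.

- If $\delta^{1/s}\le w_0$, the separation is $c\min\{\delta^2,\delta^{2\gamma}\rho_0^{1-\gamma}\}$, with no loss. This includes the range $\delta\le n^{-s/p}N^{-\kappa}$.
- If $w_0<\delta^{1/s}\le n^{-1/p}$, the separation is at least $N^{-\kappa}$ times the same expression.
- If $\delta>n^{-s/p}$, the separation is at least $cN^{-\kappa}\min\{n^{-2s/p},\rho_1\}$, and we apply (B.7) with $\varepsilon=1$.

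Both $\mathcal P(\varepsilon,0)$ and $\mathcal P(0,\delta)$ are contained in $\mathcal P(\varepsilon,\delta)$. The two consequences in Section B.1, together with Section B.2, now give all the lower bounds in Theorems 3.1 and 3.2. ∎
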